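\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\renewcommand{\H}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\Haus}{Haus}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Tikhonov-like regularization of forward-backward\\ dynamical systems without nonexpansiveness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

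\begin{abstract}
We study the regularized forward-backward system of P\'erez-Aros and Vilches when the forward operator is only monotone and Lipschitz and the step size is arbitrary. The trajectories still converge strongly. Their limit, however, is an oblique projection of the anchor onto the solution set, and it depends on the step size. Convergence survives when the constraint set is perturbed by $o(\eps(t))$ in the Hausdorff distance, where $\eps$ is the regularization parameter, and this rate is sharp. We also show that subdifferentials are the only maximal monotone operators whose resolvent makes the system converge for every such forward operator.
\end{abstract}

\section{Introduction}

Let $\Phi$ be a proper, convex and lower semicontinuous function on a real Hilbert space $\H$, let $D\supseteq\dom\Phi$ be closed and convex, and let $B\colon D\to\H$ be monotone and $L$-Lipschitz. For every $\mu>0$, the equilibria of
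\begin{equation}\label{FB}
-\dot x(t)=x(t)-T(x(t)),\qquad T(x):=\prox_{\mu\Phi}(x-\mu Bx),
\end{equation}
form the set $S:=\zer(\partial\Phi+B)$, which we assume to be nonempty. Antipin \cite{Antipin} and Bolte \cite{Bolte} studied \eqref{FB} when $\Phi$ is an indicator function and $B$ is a gradient. Weak convergence for cocoercive $B$ was obtained in \cite{AA,BCs}. To get strong convergence, P\'erez-Aros and Vilches \cite{PV} added a Tikhonov term and let the data depend on time:
\begin{equation}\label{Tik}
\left\{
\begin{aligned}
-\dot x(t)&=x(t)-\prox_{\mu\Phi_t}\bigl(x(t)-\mu B_tx(t)\bigr)+\eps(t)(x(t)-y(t))&&\text{a.e. }t\ge0,\\
x(0)&=x_0\in D.
\end{aligned}
\right.
\end{equation}
Here $\Phi_t$, $B_t$ and $y(t)$ approach $\Phi$, $B$ and $y\in D$. They proved that $x(t)\to\proj_S(y)$ when the operators are $\beta$-cocoercive and $\mu<2\beta$. If $\Phi_t$ and $\Phi$ are the indicator functions of sets $C_t$ and $C$, they require $\Haus(C_t,C)=o(\eps(t)^2)$; see \cite[Theorems 2 and 3]{PV}. Bo\c t, Grad, Meier and Staudigl \cite{BGMS} treated fixed data with a general resolvent in place of $\prox_{\mu\Phi}$ and, building on \cite{CPS}, with $\eps$ of bounded variation. They too assume cocoercivity and $\mu<2\beta$ for this system.

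These two hypotheses serve to make $T$ nonexpansive. For a merely monotone $B$, the strongly convergent methods that we know of alter the dynamics. They add a second forward step and bound the step size \cite{BGMS,QS}, or they regularize $B$ itself and let the step size vanish \cite{BP} (see \cite{Chen} for recent rates without constraints). We ask instead:
\begin{quote}
\emph{What does the system \eqref{Tik}, left unchanged, do when $T$ is not nonexpansive?}
\end{quote}
The answer has three parts.
\begin{enumerate}
\item For every monotone Lipschitz $B$ and every $\mu>0$, the trajectories converge strongly (Theorems \ref{main} and \ref{app1}). The limit is the unique $p=Q_\mu(y)\in S$ such that
\begin{equation}\label{VI}
\la y-p,\,(z+\mu Bz)-(p+\mu Bp)\ra\le0\qquad\text{for all }z\in S.
\end{equation}
It equals $\proj_S(y)$ if $B$ is cocoercive. In general it does not, however small $\mu$ is (Example \ref{oblique}).
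\item If $B$ is defined on $\H$, or on a uniform neighborhood of a bounded $C$, the condition $\Haus(C_t,C)=o(\eps(t))$ suffices. It cannot be relaxed to $\Haus(C_t,C)\le\theta\eps(t)$ for any $\theta>0$ (Theorem \ref{app2}).
\item If $\partial\Phi$ is replaced by any maximal monotone operator that is not a subdifferential, convergence fails for some strongly monotone affine $B$ (Theorem \ref{converse}).
\end{enumerate}

The first part starts from a known idea. For projections in $\R^n$, Fukushima's gap function \cite{Fukushima} yields Lyapunov functions for \eqref{FB} without cocoercivity \cite{PP,XLW}. The trajectories of \eqref{FB} are then bounded, although they may cycle \cite{Liang}. Lemma \ref{lyap} is a variant of that computation. It does not give the second part: a Hausdorff error $h$ can move the projection by $\sqrt h$, and there is no cocoercivity to absorb this error. We use instead an inequality for time correlations (Proposition \ref{key}), which is the main technical contribution. The use of such correlations to express convexity goes back to Zames and Falb \cite{ZF}.

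Section \ref{sec:prelim} constructs $Q_\mu$ and gathers the tools from convex analysis. Section \ref{sec:FB} contains the estimates for \eqref{FB}. The main theorem and its converse are proved in Section \ref{sec:Tik}. Section \ref{sec:app} applies the theorem to \eqref{Tik}, to moving sets and to an algorithm, and Section \ref{sec:concl} records what remains open.

\section{Notation and preliminaries}\label{sec:prelim}

We write $\mathbb B$ for the closed unit ball, $d_C$ and $\iota_C$ for the distance and indicator functions of a set $C$, and $\Gamma_0(\H)$ for the proper, convex and lower semicontinuous functions. Measurability of $\H$-valued maps means strong measurability. The Moreau envelope
\[
e_\mu\Phi(z):=\min_{u\in\H}\Bigl\{\Phi(u)+\frac1{2\mu}\|u-z\|^2\Bigr\}
\]
is convex, with gradient $(z-\prox_{\mu\Phi}(z))/\mu$. By Minty's theorem, a monotone operator $A$ is maximal if and only if $I+\lambda A$ is onto for some, or equivalently every, $\lambda>0$. These facts can be found in \cite{BC}.

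\begin{lemma}\label{maximal}
If $\Phi\in\Gamma_0(\H)$ and $B$ is monotone and Lipschitz on a closed convex set $D\supseteq\dom\Phi$, then $\partial\Phi+B$ is maximal monotone.
\end{lemma}
\begin{proof}
If $\lambda L<1$ and $v\in\H$, then $z\mapsto\prox_{\lambda\Phi}(v-\lambda Bz)$ is a contraction of $D$. Its fixed point solves $v\in z+\lambda(\partial\Phi+B)z$.
\end{proof}

In particular, $S$ is closed and convex. Since $-Bz\in\partial\Phi(z)$ on $S$, both $B$ and $-B$ are monotone there, that is,
\begin{equation}\label{skew}
\la Bz-Bz',z-z'\ra=0\qquad\text{for all }z,z'\in S.
\end{equation}
For a bounded random variable $\xi$ with values in $D$ and an independent copy $\xi'$, put
\[
\cov(\xi):=\E\la B\xi,\xi-\E\xi\ra=\tfrac12\E\la B\xi-B\xi',\xi-\xi'\ra\ge0.
\]
The next lemma is our substitute for cocoercivity. It rests on the transportation formula for enlargements of monotone operators \cite{BSS}; see also \cite{MS}.

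\begin{lemma}\label{average}
With $m:=\E\xi$, we have
\begin{equation}\label{onesided}
\la\E B\xi-Bm,z-m\ra\le\cov(\xi)+L\|z-m\|^2\qquad\text{for all }z\in D.
\end{equation}
Suppose that $D_0=D=\H$, or that $D_0$ is bounded, closed and convex with $D_0+\rho\mathbb B\subseteq D$ for some $\rho>0$. Then there is $\Lambda_0$ such that every bounded $\xi$ with values in $D_0$ satisfies
\begin{equation}\label{twosided}
\|\E B\xi-B(\E\xi)\|^2\le\Lambda_0\cov(\xi).
\end{equation}
\end{lemma}
\begin{proof}
We have $0\le\E\la B\xi-Bz,\xi-z\ra=\cov(\xi)+\la\E B\xi-Bz,m-z\ra$, which gives \eqref{onesided}. Now take $z=m+\theta(\cov(\xi)+s)^{1/2}e$, where $\|e\|=1$ and $0<s\le1$. Since $\cov(\xi)\le L(\operatorname{diam}D_0)^2$ in the bounded case, we can fix $\theta>0$, independent of $\xi$, so that $z\in D$. Letting $s\to0$ gives \eqref{twosided} with $\Lambda_0=(\theta^{-1}+L\theta)^2$.
\end{proof}

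\begin{proposition}\label{retraction}
For every $y\in D$ and $\mu>0$, exactly one point $p=Q_\mu(y)\in S$ satisfies \eqref{VI}. The map $Q_\mu$ is a $\sqrt{1+\mu^2L^2}$-Lipschitz retraction of $D$ onto $S$. If $B$ is constant on $S$, in particular if $B$ is cocoercive, then $Q_\mu=\proj_S$.
\end{proposition}
\begin{proof}
The continuous function $\psi(z):=\la Bz,z-y\ra$ is convex on $S$. Indeed, if $\xi$ takes two values in $S$, then $\cov(\xi)=0$ by \eqref{skew}. Taking $z=m+s(y-m)$ in \eqref{onesided} and letting $s\to0^+$, we get
\[
\E\psi(\xi)=\la\E B\xi,m-y\ra\ge\la Bm,m-y\ra=\psi(m).
\]
Apply Lemma \ref{maximal} to the function $\mu\psi+\iota_S$ and the operator $-\mu B$ on $S$. Minty's theorem gives $p\in S$ with $y-p+\mu Bp\in\partial(\mu\psi+\iota_S)(p)$. Hence, for $z\in S$,
\[
\la y-p,z-p\ra\le\mu\bigl(\psi(z)-\psi(p)-\la Bp,z-p\ra\bigr)=\mu\la Bz-Bp,z-y\ra=\mu\la Bz-Bp,p-y\ra,
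\]
which is \eqref{VI}. If $p'$ satisfies \eqref{VI} for $y'$, adding the two inequalities and using \eqref{skew} gives
\[
\|p-p'\|^2\le\la y-y',p-p'+\mu(Bp-Bp')\ra\le\sqrt{1+\mu^2L^2}\,\|y-y'\|\,\|p-p'\|.
\]
This proves uniqueness and the Lipschitz bound. The other assertions follow directly from \eqref{VI} and \eqref{skew}.
\end{proof}

\begin{example}\label{oblique}
Let $D=\H=\R^2$, $\Phi=\iota_{\R\times\R_+}$ and $B(x_1,x_2)=(-x_2,x_1)$. Then $S=\R_+\times\{0\}$, and \eqref{VI} reads $(z_1-p_1)(y_1+\mu y_2-p_1)\le0$ for all $z_1\ge0$. Thus
\[
Q_\mu(y)=(\max\{y_1+\mu y_2,0\},0),\qquad\text{whereas}\qquad\proj_S(y)=(\max\{y_1,0\},0).
\]
The Lipschitz constant in Proposition \ref{retraction} is attained.
\end{example}

Perturbations of $\Phi$ will be measured through envelopes. Estimates like the first one below go back to Attouch and Wets \cite{AW}.

\begin{lemma}\label{envelope}
For $i=1,2$, let $\Psi_i\in\Gamma_0(\H)$ satisfy $|e_1\Psi_i(z)-e_1\Phi(z)|\le h_i(1+\|z\|)^2$ on $\H$. Then:
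\begin{enumerate}
\item[(i)] $\|\prox_{\Psi_i}(z)-\prox_\Phi(z)\|\le(4+2h_i)\sqrt{h_i}\,(1+\|z\|)$ for all $z\in\H$;
\item[(ii)] if $w\in\partial\Psi_1(u)$ and $u'\in\H$, then
\[
\Psi_1(u)+\la w,u'-u\ra\le\Psi_2(u')+(h_1+h_2)(1+\|u'+w\|)^2.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We may assume $h_i>0$. The function $F=e_1\Psi_i-e_1\Phi$ has the $2$-Lipschitz gradient $\prox_\Phi-\prox_{\Psi_i}$. For $\|e\|=1$ and $s=\sqrt{h_i}(1+\|z\|)$,
\[
s\la\nabla F(z),e\ra\le F(z+se)-F(z)+s^2\le\bigl((1+\sqrt{h_i})^2+2\bigr)s^2\le(4+2h_i)s^2.
\]
(ii) At $u+w$, the convex function $e_1\Psi_1$ has value $\Psi_1(u)+\frac12\|w\|^2$ and gradient $w$. So $e_1\Psi_1(u'+w)\ge\Psi_1(u)+\frac12\|w\|^2+\la w,u'-u\ra$, while $e_1\Psi_2(u'+w)\le\Psi_2(u')+\frac12\|w\|^2$.
\end{proof}

\section{Dynamical systems associated with forward-backward operators}\label{sec:FB}

Replacing $(\Phi,B)$ by $(\mu\Phi,\mu B)$, we take $\mu=1$ in this section. Given $z^*\in\partial\Phi(z)$, to \emph{center at} $(z,z^*)$ means to move the origin to $z$ and to replace $\Phi$ and $B$ by
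\[
\Phi(z+\cdot)-\Phi(z)-\la z^*,\cdot\ra\qquad\text{and}\qquad B(z+\cdot)+z^*.
\]
This only translates $T$, $S$ and $Q_1$, and afterwards $\Phi\ge0=\Phi(0)$. Centering at $(p,-Bp)$ with $p\in S$ also gives $B0=0$.

For centered $\Phi$, put $M(q):=\frac12\|q\|^2-e_1\Phi(q)$, so that $\nabla M=\prox_\Phi$. If $u=\prox_\Phi(q)$ and $w=q-u$, then $M(q)=\frac12\|u\|^2+\la w,u\ra-\Phi(u)$ and $\la w,u\ra\ge\Phi(u)\ge0$. Therefore
\begin{equation}\label{Mbounds}
\tfrac12\|\prox_\Phi(q)\|^2\le M(q)\le\tfrac12\|q\|^2.
\end{equation}

\begin{lemma}\label{lyap}
Let $\Phi$ be centered, and let $X$ and $b$ be locally absolutely continuous curves in $\H$. Put $u=\prox_\Phi(X-b)$, $v=u-X$ and $V=M(X-b)+\la b,X\ra$. Then, almost everywhere,
\[
\dot V\le-\la b,X\ra+\la u+b,\dot X-v\ra-\la\dot b,v\ra.
\]
\end{lemma}
\begin{proof}
The chain rule gives $\dot V=\la u+b,\dot X\ra-\la\dot b,v\ra$. With $w=X-b-u$ we have $u+b=X-w$ and $v=-b-w$. Hence
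\[
\la u+b,v\ra=\la X,-b-w\ra-\la w,u-X\ra=-\la b,X\ra-\la w,u\ra\le-\la b,X\ra.\qedhere
\]
\end{proof}

We shall combine this lemma with the inequalities $\la\frac d{dt}Bx,\dot x\ra\ge0$ and $\|\frac d{dt}Bx\|\le L\|\dot x\|$, valid a.e.\ along absolutely continuous curves in $D$. Although solutions of \eqref{FB} need not approach $S$, they satisfy \eqref{VI} on average.

\begin{proposition}\label{ergodic}
Let $x\colon\R_+\to D$ be bounded and locally absolutely continuous, with $\|\dot x+x-Tx\|$ bounded a.e.\ by a function that tends to $0$. Let $y\in D$, $p=Q_1(y)$ and
\[
g(t):=\la y-p,\,x(t)-p+Bx(t)-Bp\ra.
\]
For every $\gamma>0$ there is $\ell>0$ such that $\frac1\ell\int_t^{t+\ell}g\le\gamma$ for all $t\ge\ell$.
\end{proposition}
\begin{proof}
Center at $(p,-Bp)$. If the assertion fails, there are $t_n\ge n$ with $\E_ng>\gamma$, where $\E_n$ is the mean over $[t_n,t_n+n]$. Along a subsequence, $\E_nx\rightharpoonup\bar x$ and $\E_nBx\rightharpoonup\bar b$.

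Let $z^*\in\partial\Phi(z)$. Apply Lemma \ref{lyap} with $X=x$ and $b=Bx$ in the coordinates centered at $(z,z^*)$. It gives a bounded function $V$ with $\dot V\le-\la Bx+z^*,x-z\ra+o(1)$, so
\begin{equation}\label{meanineq}
\limsup_n\E_n\la Bx+z^*,x-z\ra\le0.
\end{equation}
By monotonicity, $\la Bz+z^*,\bar x-z\ra\le0$. Lemma \ref{maximal} then shows that $\bar x\in S$.

For $(z,z^*)=(0,0)$ and $(z,z^*)=(\bar x,-B\bar x)$, the integrand in \eqref{meanineq} is nonnegative. These choices give $\E_n\la Bx,x\ra\to0$ and then $\la\bar b,\bar x\ra=0$. Passing to the limit in $\E_n\la Bx-Bz,x-z\ra\ge0$ yields $\la\bar b,z\ra\le\la Bz,z-\bar x\ra$ for all $z\in D$. With $z=\bar x+s(y-\bar x)$ and $s\to0^+$ we obtain
\[
\la\bar b,y\ra\le\la B\bar x,y-\bar x\ra=\la B\bar x,y\ra,
\]
where the equality is \eqref{skew}. Thus $\gamma\le\la y,\bar x+\bar b\ra\le\la y,\bar x+B\bar x\ra\le0$ by \eqref{VI}, a contradiction.
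\end{proof}

We now give an estimate that tolerates perturbations of $\Phi$. Let $(\cdot,\cdot)$ and $\|\cdot\|_2$ be the scalar product and norm of $L^2(\R;\H)$, and let $\Delta_sf:=f(\cdot+s)-f$. In the application, (a) below will say that $w$ is almost a subgradient at $u$ and that $b$ is almost a monotone function of $X$, while (b) will come from Lemma \ref{average}. The point is that the conclusion is linear in the error $\eta$.

\begin{proposition}\label{key}
Let $X\in H^1(\R;\H)$, $b\in L^2(\R;\H)$, $\eta>0$ and $\Lambda\ge1$. Put
\[
u=X+\dot X,\qquad w=-b-\dot X,\qquad\Theta(s)=(\Delta_sb,\Delta_sX)+\eta(1+|s|).
\]
Assume that:
\begin{enumerate}
\item[(a)] $(w,\Delta_su)\le\eta$ and $\Theta(s)\ge0$ for all $s\in\R$;
\item[(b)] for all probability measures $\nu_1,\nu_2$ on $\R$,
\[
\|(\nu_1-\nu_2)*b\|_2^2\le\Lambda\|(\nu_1-\nu_2)*X\|_2^2+\Lambda\sum_{i=1}^2\iint\Theta(r-r')\,d\nu_i(r)\,d\nu_i(r').
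\]
\end{enumerate}
Then $(w,\dot X)\le c\,\eta$, where $c$ depends only on $\Lambda$.
\end{proposition}
\begin{proof}
The constants $c,c_1,c_2$ below depend only on $\Lambda$. We may assume that $(w,\dot X)>0$ and, by homogeneity, that $(w,\dot X)+\eta=1$. Then $\eta\le1$, and we must bound $\eta$ from below.

\emph{Step 1: correlation functions.} Define the bounded functions
\[
R(s):=\eta+(w,u)-(w,X(\cdot+s)),\qquad G(s):=\eta-(w,\Delta_su)\ge0.
\]
Then $R\in C^1$, $R+R'=G$ and $R(0)=1$. Consequently
\begin{equation}\label{Rformula}
e^sR(s)=\int_{-\infty}^se^rG(r)\,dr\ge0.
\end{equation}
Since $(\Delta_s\dot X,\Delta_sX)=0$, we have $(\Delta_sb,\Delta_sX)=-(\Delta_sw,\Delta_sX)$, and so
\begin{equation}\label{Thetaformula}
\Theta(s)=2-R(s)-R(-s)+\eta(1+|s|).
\end{equation}
As $R\ge0$ and $\Theta\ge0$, both $\Theta(s)$ and $R(s)+R(-s)$ are at most $3+|s|$. For $s\ge0$, the nondecreasing function $\Pi(s):=\int_{-s}^sG$ therefore satisfies
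\begin{equation}\label{apriori}
\Pi(s)=R(s)-R(-s)+\int_{-s}^sR\le(3+s)(1+s).
\end{equation}
By \eqref{Rformula}, $R(s)\ge e^{-s}$ and $R(-s)\ge e^s(1-\Pi(s))$ for $s\ge0$. Inserting this in \eqref{Thetaformula} and using $2\cosh s\ge2+s^2$, we find
\begin{equation}\label{lower}
\Theta(s)+s^2\le3\Pi(s)+2\eta\qquad(0\le s\le1).
\end{equation}

Let $\sigma\in(0,1)$, to be chosen at the end, and put $Y:=1+\sup_{s\ge\sigma}s^{-5/2}\Pi(s)$. This is finite by \eqref{apriori}. For $\ell\ge\sigma$ and $r\in\R$,
\begin{equation}\label{Thetabound}
\Theta(r)\le4Y(|r|+\ell)^{5/2}+2\eta.
\end{equation}
This follows from \eqref{lower} if $|r|\le1$, and from $\Theta(r)\le3+|r|$ otherwise.

\emph{Step 2: low and high frequencies.} Let $\ell_0:=(2+2\Lambda)^{-1/2}$. We claim that
\begin{equation}\label{claim}
G(s)+G(-s)\le c\bigl(\eta+Y\ell^{5/2}+Ys^2\ell^{-1/2}\bigr)\qquad(\sigma\le\ell\le\ell_0,\ 0\le s\le\ell).
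\end{equation}
Fix a real even Schwartz function $k$ with $\int k(r)e^{-i\omega r}dr=1$ for $|\omega|\le1$. Put $j=2k-k*k$, $k_\ell=\ell^{-1}k(\cdot/\ell)$, $j_\ell=\ell^{-1}j(\cdot/\ell)$ and $Pf:=\Delta_sf-k_\ell*\Delta_sf$. Then
\[
G(s)+G(-s)-2\eta=(\Delta_sw,\Delta_su)=(\Delta_sw,j_\ell*\Delta_su)+(Pw,Pu).
\]
Because $G\ge0$, the first term on the right satisfies
\begin{align*}
(\Delta_sw,j_\ell*\Delta_su)&=\int\bigl(j_\ell(r+s)+j_\ell(r-s)-2j_\ell(r)\bigr)G(r)\,dr\\
&\le\frac{cs^2}{\ell^3}\int\frac{G(r)\,dr}{(1+|r|/\ell)^4}\le\frac{cs^2}{\ell^3}\sum_{n\ge1}\frac{\Pi(n\ell)}{n^4}\le cYs^2\ell^{-1/2}.
\end{align*}

For the second term, let $\delta_r$ be the Dirac mass at $r$, let $k_\ell^\pm$ be the positive and negative parts of $k_\ell$, and set $\pi_+=\delta_0+k_\ell^-$, $\pi_-=k_\ell^+$ and $m=1+\int|k|$. Then $P$ is convolution with $m(\nu_1-\nu_2)$, where
\[
\nu_1=(\delta_{-s}*\pi_++\pi_-)/m,\qquad\nu_2=(\delta_{-s}*\pi_-+\pi_+)/m
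\]
are probability measures with $\int|r|^{5/2}d\nu_i\le c\ell^{5/2}$. By (b) and \eqref{Thetabound},
\[
\|Pb\|_2^2\le\Lambda\|PX\|_2^2+c(Y\ell^{5/2}+\eta).
\]
The Fourier transform of $PX$ vanishes on $[-1/\ell,1/\ell]$, and $Pu=PX+\frac d{dt}PX$. Plancherel's theorem gives $\|Pu\|_2^2\ge\ell^{-2}\|PX\|_2^2\ge2(1+\Lambda)\|PX\|_2^2$. Since $w=X-b-u$, we conclude that
\[
(Pw,Pu)\le\|PX\|_2^2+\|Pb\|_2^2-\tfrac12\|Pu\|_2^2\le c(Y\ell^{5/2}+\eta).
\]
This proves \eqref{claim}.

\emph{Step 3: absorption.} Let $\theta\in(0,1)$ and $\sigma\le s\le\theta\ell_0$. Integrating \eqref{claim} over $[0,s]$ with $\ell=s/\theta$ gives
\[
s^{-5/2}\Pi(s)\le c_1\eta\sigma^{-3/2}+c_1Y\bigl(s\theta^{-5/2}+\theta^{1/2}\bigr).
\]
Choose $\theta$, and then $s_0\in(0,\theta\ell_0]$, so that $c_1(s_0\theta^{-5/2}+\theta^{1/2})\le\frac12$. Both depend only on $\Lambda$. Using the last estimate for $s\le s_0$ and \eqref{apriori} for $s\ge s_0$, we get $Y\le c+c_1\eta\sigma^{-3/2}+Y/2$. Hence $Y\le c_2(1+\eta\sigma^{-3/2})$. Now \eqref{lower} at $s=\sigma$ yields
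\[
\sigma^2\le3c_2(\sigma^{5/2}+\eta\sigma)+2\eta.
\]
Fixing $\sigma$ with $3c_2\sigma^{1/2}\le\frac12$, we obtain $\eta\ge\sigma^2/(6c_2+4)$.
\end{proof}

\section{Tikhonov-like regularization}\label{sec:Tik}

Existence and invariance do not depend on nonexpansiveness.

\begin{proposition}\label{existence}
Let $T_t\colon D\to D$ be Lipschitz with a common constant, and let $\eps(t)\ge0$ and $y(t)\in D$. Suppose that $\eps$, $\eps y$ and $t\mapsto T_t(z)$, for $z\in D$, are locally integrable. Then, for each $x_0\in D$, the equation $-\dot x=x-T_t(x)+\eps(t)(x-y(t))$ has exactly one locally absolutely continuous solution $x\colon\R_+\to D$ with $x(0)=x_0$.
\end{proposition}
\begin{proof}
The argument is that of \cite[Proposition 4]{PV}. Replace $x$ by $\proj_D(x)$ on the right-hand side and apply the Cauchy--Lipschitz theorem. Since $\la x-\proj_D(x),z-\proj_D(x)\ra\le0$ for $z\in D$, the function $d_D^2(x(t))$ is nonincreasing, hence zero.
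\end{proof}

A bounded measurable function $h\colon\R_+\to\R_+$ will be called \emph{negligible} if $h(t)\to0$ and $h\le\omega\eps+h_1$, where $\omega(t)\to0$ and $h_1\in L^1(\R_+)$. The basic example is $h=o(\eps)$.

\begin{assumption}\label{hyp}
The data satisfy the following conditions.
\begin{enumerate}
\item[(a)] $\eps\colon\R_+\to\R_+$ has bounded variation, $\eps(t)\to0$ and $\int_0^\infty\eps=+\infty$.
\item[(b)] $\Phi_t\in\Gamma_0(\H)$, the maps $t\mapsto e_\mu\Phi_t(z)$ and $t\mapsto\prox_{\mu\Phi_t}(z)$ are measurable, and $h$ is a negligible function with
\[
|e_\mu\Phi_t(z)-e_\mu\Phi(z)|\le h(t)(1+\|z\|)^2\qquad\text{for all }t\ge0,\ z\in\H.
\]
\item[(c)] At least one of the following holds:
\begin{enumerate}
\item[(c1)] $\Phi_t=\Phi$ for all $t$;
\item[(c2)] $D=\H$;
\item[(c3)] $\dom\Phi$ is bounded and $\dom\Phi+2\rho\mathbb B\subseteq D$ for some $\rho>0$.
\end{enumerate}
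\end{enumerate}
\end{assumption}

Condition (a) is that of \cite{CPS}; it allows $\eps(t)=1/(1+t)$. We state the main result for approximate solutions, so that it covers all the applications at once.

\begin{theorem}\label{main}
Let $B\colon D\to\H$ be monotone and Lipschitz with $S\ne\emptyset$, let $\mu>0$ and $y\in D$, and let Assumption \ref{hyp} hold. If $x\colon\R_+\to D$ is locally absolutely continuous and
\begin{equation}\label{approx}
\bigl\|\dot x+x-\prox_{\mu\Phi_t}(x-\mu Bx)+\eps(t)(x-y)\bigr\|\le h(t)(1+\|x\|)\qquad\text{a.e.},
\end{equation}
then $x(t)$ converges strongly to $Q_\mu(y)$ as $t\to+\infty$.
\end{theorem}

Since $I-T$ need not be monotone, the comparison with a curve of regularized fixed points used in \cite{PV} is not available. We prove instead an energy inequality on intervals where $\int\eps$ is bounded.

\begin{proof}
\emph{Step 0: reductions.} Take $\mu=1$ and center at $(p,-Bp)$, where $p=Q_1(y)$. The functions $\Phi_t$ are translated and tilted in the same way as $\Phi$, which only translates $e_1\Phi_t-e_1\Phi$. The hypotheses persist with $h$ multiplied by a constant, and we must show that $x(t)\to0$.

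Let $\tilde\eps(t)=\int_t^{t+1}\eps$. Both $|\tilde\eps-\eps|$ and $|\frac d{dt}\tilde\eps|$ are bounded by the variation of $\eps$ on $[t,t+1]$, which is integrable and tends to $0$. Replacing $\eps$ by $\tilde\eps$ and enlarging $h$, we may thus assume that $\eps$ is Lipschitz with $|\dot\eps|\le h$. Next, take $\int_0^t(1+\eps)$ as the new time. This bi-Lipschitz change preserves Assumption \ref{hyp}. After discarding an initial interval, we also have $\eps,h\le1$. Put
\[
X=x+\eps(x-y),\qquad b=Bx+\eps(x-y),\qquad u=\prox_{\Phi_t}(X-b),\qquad g=\la y,x+Bx\ra.
\]
In the new time, \eqref{approx} becomes
\begin{equation}\label{reduced}
(1+\eps)\dot x=u-X+f,\qquad\|f\|\le h(1+\|x\|).
\end{equation}
From this and Lemma \ref{envelope}(i),
\begin{equation}\label{residuals}
\|\dot X+X-u\|\le ch(1+\|x\|),\qquad\|\dot x+x-Tx\|\le c(\eps+\sqrt h)(1+\|x\|).
\end{equation}
Moreover, since $\la Bx,x\ra\ge0$,
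\begin{equation}\label{bX}
\la b,X\ra=(1+\eps)\la Bx,x\ra+\eps(\|x\|^2-g)+\eps^2\|x-y\|^2\ge\eps(\|x\|^2-g).
\end{equation}
The term $\la y,Bx\ra$ in $g$ is what makes the limit oblique.

Fix $N\ge1$. Consider an interval $J=[a,t_1]$ with $a\ge1$ large and $\int_J\eps\le N$, and put $K=1+\max_J\|x\|$. From now on, constants are independent of $N$ and $J$, and $o(1)$ denotes a quantity that depends only on $a$ and $N$ and tends to $0$ as $a\to\infty$. For instance, $\int_Jh\le o(1)$. We shall prove that
\begin{equation}\label{energy}
\tfrac12\|x(t_1)\|^2+\int_J\eps(\|x\|^2-g)\le c_0K\|x(a)\|+o(1)K^2.
\end{equation}

\emph{Step 1: proof of \eqref{energy} under (c1).} Apply Lemma \ref{lyap}. Here $v=(1+\eps)\dot x-f$ and $\dot b=\frac d{dt}Bx+\eps\dot x+\dot\eps(x-y)$, so $\la\dot b,v\ra\ge-chK^2$ on $J$. By \eqref{residuals} and \eqref{bX},
\[
\dot V\le-\eps(\|x\|^2-g)+chK^2.
\]
Let $U(t)=\int_a^t\eps(\|x\|^2-g)$. Integrating and using \eqref{Mbounds} and \eqref{bX}, we get
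\[
\tfrac12\|u\|^2+U\le c\|x(a)\|^2+o(1)K^2\qquad\text{on }J.
\]
The function $W=\frac12\|x\|^2+U$ therefore satisfies
\[
\dot W\le\la x,u-x\ra+o(1)K^2\le\tfrac12\|u\|^2-\tfrac12\|x\|^2+o(1)K^2\le-W+c\|x(a)\|^2+o(1)K^2.
\]
Since $W(a)=\frac12\|x(a)\|^2$, inequality \eqref{energy} follows.

\emph{Step 2: proof of \eqref{energy} under (c2) or (c3).} Under (c2), let $D_0=\H$. Under (c3), let $D_0=\{z:d_{\dom\Phi}(z)\le\rho\}$. In that case $Tx$ is bounded, so $x$ is bounded by \eqref{residuals}. Then $x(t)-\int_0^te^{s-t}Tx(s)\,ds\to0$, and the integral lies in $\overline{\dom\Phi}$ because $0\in\dom\Phi$. In both cases, $x$ and $X$ take values in $D_0$ on $J$ if $a$ is large.

\emph{Extension to $\R$.} We keep the curves on $J$ and redefine them outside $J$, where we set $\Phi_t=\Phi$ and $x=X$, with
\begin{align*}
X(t)&=e^{t-a}X(a),& b&=BX,& u&=0&&\text{for }t<a,\\
\dot X&=u-X,& b&=BX+X/a,& u&=\prox_\Phi(X-b)&&\text{for }t>t_1.
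\end{align*}
The differential equation starts from $X(t_1)$, and its solution stays in $D_0$ by Proposition \ref{existence}. Let $w=0$ for $t<a$ and $w=X-b-u$ for $t\ge a$. Then $w(t)\in\partial\Phi_t(u(t))$ for all $t\in\R$.

For $t>t_1$, Lemma \ref{lyap} and \eqref{Mbounds} give $\dot V\le-\|X\|^2/a$ and $\frac12\|u\|^2\le V\le cK^2$. Also $\|X(t)\|\le\max\{\|X(t_1)\|,\sup\|u\|\}$ and $\|u\|+\|b\|\le c\|X\|$ there. It follows that $x,X,\dot X,b,u,w$ belong to $L^2(\R;\H)$ and are bounded by $cK$, and that $\int_{t_1}^\infty\|X\|^2\le caK^2$. In particular,
\begin{equation}\label{L2close}
\|X-x\|_2^2+\|b-Bx\|_2^2\le cK^2\Bigl(\int_J\eps^2+\frac1a\Bigr)\le o(1)K^2.
\end{equation}
We shall apply Proposition \ref{key} to $X$ and $b$. The curves that appear in it are $\hat u:=X+\dot X$ and $\hat w:=-b-\dot X$. They coincide with $u$ and $w$ after $t_1$, and $\hat u-u=w-\hat w$ on $J$. By \eqref{residuals} and the formulas for $t<a$,
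\begin{equation}\label{L1close}
\int_\R\bigl(\|\hat u-u\|+\|\hat w-w\|\bigr)\le c\|x(a)\|+o(1)K.
\end{equation}

\emph{Verification of the hypotheses.} Let $\phi(t)=\Phi_t(u(t))$ and $\bar h=cK^2h\mathbf 1_J$. By Lemma \ref{envelope}(ii), for all $t,t'\in\R$,
\[
\la w(t),u(t')\ra\le\phi_1(t)+\phi_2(t'),\qquad\phi_1:=\la w,u\ra-\phi+\bar h,\quad\phi_2:=\phi+\bar h.
\]
Taking $t'<a$, or $t<a$, shows that $\phi_1\ge0$ and $\phi_2\ge0$. Hence, for every interval $J'\subseteq\R$ and every $s\in\R$,
\begin{equation}\label{corr}
\int_{J'}\la w(t),u(t+s)\ra\,dt\le\int_\R(\phi_1+\phi_2)\le(w,u)+o(1)K^2.
\end{equation}
With $J'=\R$ and \eqref{L1close}, this gives
\begin{equation}\label{check1}
(\hat w,\Delta_s\hat u)\le cK\|x(a)\|+o(1)K^2.
\end{equation}

On all of $\R$ we have $X=x+\alpha(x-y)$ and $b=Bx+\alpha_1x-\alpha y$, where $\alpha=\eps\mathbf 1_J$ and $\alpha_1=\alpha+a^{-1}\mathbf 1_{(t_1,\infty)}$. Thus, pointwise,
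\[
\la\Delta_sb,\Delta_sX\ra\ge\la\Delta_s(Bx),\Delta_sx\ra-cK^2(|\Delta_s\alpha|+|\Delta_s\alpha_1|).
\]
The total variations of $\alpha$ and $\alpha_1$ are $o(1)$. With $\Theta_0(s):=(\Delta_s(Bx),\Delta_sx)\ge0$, we obtain
\begin{equation}\label{check2}
(\Delta_sb,\Delta_sX)\ge\Theta_0(s)-o(1)K^2|s|.
\end{equation}

Finally, let $\nu$ be a probability measure. Apply \eqref{twosided} to $\xi=x(t-r)$, with $r$ distributed according to $\nu$, and integrate in $t$. This gives
\[
\|\nu*(Bx)-B(\nu*x)\|_2^2\le\Lambda_0\iint\Theta_0(r-r')\,d\nu(r)\,d\nu(r').
\]
Together with \eqref{L2close}, it yields
\begin{equation}\label{check3}
\|(\nu_1-\nu_2)*b\|_2\le L\|(\nu_1-\nu_2)*X\|_2+\sum_{i=1}^2\Bigl(\Lambda_0\iint\Theta_0(r-r')\,d\nu_i\,d\nu_i\Bigr)^{1/2}+o(1)K.
\end{equation}
Choose $\eta=cK\|x(a)\|+o(1)K^2>0$ so that it dominates the right-hand side of \eqref{check1}, the coefficient of $|s|$ in \eqref{check2} and the square of the last term of \eqref{check3}. Then $\Theta\ge\Theta_0+\eta$, and the hypotheses of Proposition \ref{key} hold with $\Lambda=4(1+L^2+\Lambda_0)$.

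\emph{Conclusion of the step.} Since $(\dot X,X)=0$, we have $(\hat w,\dot X)=(\hat w,\hat u)+(b,X)$. Proposition \ref{key} and \eqref{L1close} therefore give
\[
(w,u)+(b,X)\le cK\|x(a)\|+o(1)K^2.
\]
From $X=\int_0^\infty e^{-s}\hat u(\cdot-s)\,ds$, \eqref{corr} and \eqref{L1close}, we also get
\[
\int_{t_1}^\infty\la w,X\ra\le(w,u)+cK\|x(a)\|+o(1)K^2.
\]
As $\dot X=-b-w$ after $t_1$, these two inequalities imply
\[
\tfrac12\|X(t_1)\|^2=\int_{t_1}^\infty\la b+w,X\ra\le-\int_{-\infty}^{t_1}\la b,X\ra+cK\|x(a)\|+o(1)K^2.
\]
Now $\la b,X\ra\ge0$ before $a$, inequality \eqref{bX} holds on $J$, and $\|X(t_1)-x(t_1)\|\le o(1)K$. This proves \eqref{energy}.

\emph{Step 3: the trajectory is bounded.} We return to the curve $x$ of Step 0. Note that $g\le\frac12\|x\|^2+c$. Take $a$ so large that the factor $o(1)$ in \eqref{energy} stays below $1/8$ from $a$ on. Choose $a^+$ with $\int_a^{a^+}\eps=N$, and let $K$ correspond to $[a,a^+]$. For every $t_1\in[a,a^+]$,
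\[
\|x(t_1)\|^2+\int_a^{t_1}\eps\|x\|^2\le cN+2c_0K\|x(a)\|+\tfrac14K^2.
\]
Since $K^2\le2+2\max_{[a,a^+]}\|x\|^2$, it follows that
\begin{equation}\label{window}
K^2+\int_a^{a^+}\eps\|x\|^2\le c_3(N+\|x(a)\|^2),
\end{equation}
with $c_3\ge1$ independent of $N$. Take $N=4c_3$. Then some $a'\in[a,a^+]$ satisfies $\int_a^{a'}\eps\ge N/2$ and $\|x(a')\|^2\le2c_3+\frac12\|x(a)\|^2$. Iterating $a\mapsto a'$ produces times tending to infinity at which $x$ is bounded, and \eqref{window} bounds $x$ between them.

\emph{Step 4: convergence.} Let $N\ge1$ be arbitrary again. By Step 3 and \eqref{residuals}, Proposition \ref{ergodic} applies. Given $\gamma>0$, take the corresponding $\ell$ and put $\zeta(t)=\int_0^\ell(1-s/\ell)g(t+s)\,ds$. This function is bounded, and $g\le\gamma-\dot\zeta$ for $t\ge\ell$. Integration by parts gives
\[
\int_J\eps g\le\gamma N+\|\zeta\|_\infty\Bigl(\eps(a)+\eps(t_1)+\int_Jh\Bigr).
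\]
As $\gamma$ is arbitrary, $\int_J\eps g\le o(1)$, and \eqref{energy} becomes
\begin{equation}\label{final}
\tfrac12\|x(t_1)\|^2+\int_a^{t_1}\eps\|x\|^2\le c\|x(a)\|+o(1).
\end{equation}
For large $t_1$, choose $a$ with $\int_a^{t_1}\eps=N$; then $a\to\infty$ with $t_1$. By \eqref{final}, some $a'\in[a,t_1]$ satisfies $\|x(a')\|^2\le c/N$. Applying \eqref{final} on $[a',t_1]$ gives $\limsup_{t\to\infty}\|x(t)\|^2\le cN^{-1/2}$. Letting $N\to\infty$ completes the proof.
\end{proof}

In the nonexpansive setting, $\prox_{\mu\Phi}$ may be replaced by any resolvent \cite{BGMS}. The next theorem shows that no such replacement is possible here.

\begin{theorem}\label{converse}
Let $A$ be maximal monotone on $\H$, let $\mu>0$ and $J_{\mu A}=(I+\mu A)^{-1}$, and let $\eps$ satisfy Assumption \ref{hyp}(a). Consider
\begin{equation}\label{general}
-\dot x=x-J_{\mu A}(x-\mu Bx)+\eps(t)(x-y).
\end{equation}
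The following assertions are equivalent.
\begin{enumerate}
\item[(i)] $A=\partial\Phi$ for some $\Phi\in\Gamma_0(\H)$.
\item[(ii)] For every $y\in\H$ and every monotone Lipschitz $B\colon\H\to\H$ with $\zer(A+B)\ne\emptyset$, each solution of \eqref{general} converges strongly to a zero of $A+B$.
\item[(iii)] For every $y\in\H$ and every continuous, affine and strongly monotone $B$, each solution of \eqref{general} converges weakly to the zero of $A+B$.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem \ref{main} gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is clear. Assume that (i) fails. If the circulation of $J_{\mu A}$ around every triangle were zero, $J_{\mu A}$ would be the gradient of a convex function. By Moreau's theorem (see \cite[Theorem 18.15]{BC}), a nonexpansive gradient of a convex function is a proximal map, so (i) would hold.

Hence some triangle has nonzero circulation. Let $E$ be the two-dimensional subspace parallel to it. By Rademacher's theorem and Green's formula for Lipschitz fields, there is $q\in\H$ such that
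\[
F\colon E\to E,\qquad F(\xi)=\proj_EJ_{\mu A}(q+\xi),
\]
is differentiable at $0$ with a nonsymmetric derivative. Since $F$ is monotone, $F'(0)=\Sigma-\kappa\Omega$, where $\Sigma$ is symmetric positive semidefinite, $\kappa>0$, and $\Omega$ is a rotation of $E$ by a right angle. Put $y=J_{\mu A}(q)$ and
\[
\mu Bx:=x-q-\tfrac2\kappa\,\Omega\proj_E(x-y).
\]
Then $B$ is affine and strongly monotone, and $\zer(A+B)=\{y\}$. If $x$ solves \eqref{general}, then $\xi=\proj_E(x-y)$ solves
\[
\dot\xi=F\bigl(\tfrac2\kappa\Omega\xi\bigr)-F(0)-(1+\eps)\xi=Z\xi-\eps\xi+o(\|\xi\|),\qquad Z:=\tfrac2\kappa F'(0)\Omega-I.
\]
We have $\operatorname{tr}Z=2$ and $\det Z=1+4\kappa^{-2}\det\Sigma>0$, so both eigenvalues of $Z$ have positive real part. Take a positive definite $\Xi$ with $Z^*\Xi+\Xi Z=I$. Then $\frac d{dt}\la\Xi\xi,\xi\ra\ge0$ whenever $\xi$ and $\eps$ are small enough. If $\xi(0)\ne0$, then $\xi$ never vanishes, by uniqueness, and so it cannot tend to $0$. Thus $x(t)$ does not converge weakly to $y$, and (iii) fails.
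\end{proof}

\section{Applications}\label{sec:app}

Throughout this section $B$ is monotone and Lipschitz on $D$, $S\ne\emptyset$, and $\mu>0$ is arbitrary. We first return to the system \eqref{Tik}.

\begin{theorem}\label{app1}
Let $\eps$ satisfy Assumption \ref{hyp}(a), let $h$ be negligible, and let $y(\cdot)\colon\R_+\to D$ be bounded and measurable with $y(t)\to y$. Let $\Phi_t\in\Gamma_0(\H)$ with $\dom\Phi_t\subseteq D$, and let $B_t\colon D\to\H$ be Lipschitz with a common constant. Suppose that $B_tz$ and $\prox_{\mu\Phi_t}(z)$ are measurable in $t$, that
\[
\|B_tz-Bz\|\le h(t)(1+\|z\|)\qquad\text{for all }z\in D,
\]
and that one of the following holds:
\begin{enumerate}
\item[(i)] $\|\prox_{\mu\Phi_t}(z)-\prox_{\mu\Phi}(z)\|\le h(t)(1+\|z\|)$ for all $z\in\H$;
\item[(ii)] Assumption \ref{hyp}(b), together with (c2) or (c3).
\end{enumerate}
Then \eqref{Tik} has a unique solution in $D$, and it converges strongly to $Q_\mu(y)$.
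\end{theorem}
\begin{proof}
For fixed $z$, the map $t\mapsto\prox_{\mu\Phi_t}(z-\mu B_tz)$ is measurable and bounded; in case (ii) this uses Lemma \ref{envelope}(i). So Proposition \ref{existence} applies. Proximal maps are nonexpansive, hence the solution satisfies \eqref{approx} with the negligible function $ch(t)+\eps(t)\|y(t)-y\|$ in place of $h$. In case (i) it also satisfies \eqref{approx} with $\Phi$ in place of $\Phi_t$, which is case (c1). Theorem \ref{main} gives the conclusion.
\end{proof}

\begin{remark}
The operators $B_t$ need not be monotone, and $y(t)$ may converge at any rate. If $B$ is $\beta$-cocoercive on $D$, the Kirszbraun--Valentine theorem applied to $I-2\beta B$ extends it to a cocoercive operator on $\H$, so Assumption \ref{hyp}(c) is then no restriction. In one respect \cite[Theorem 2]{PV} asks for less: nonexpansiveness allows any polynomial growth in (i), and it suffices there to control $B_t-B$ on compact sets.
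\end{remark}

Next, let $\Phi=\iota_C$ for a nonempty closed convex set $C\subseteq D$, and consider
\begin{equation}\label{moving}
-\dot x=x-\proj_{C_t}(x-\mu B_tx)+\eps(t)(x-y(t)),\qquad x(0)=x_0\in D.
\end{equation}

\begin{theorem}\label{app2}
Let $\eps$, $h$, $B_t$ and $y(\cdot)$ be as in Theorem \ref{app1}. Suppose that $D=\H$, or that $C$ is bounded and $C+\rho\mathbb B\subseteq D$ for some $\rho>0$. Let $C_t\subseteq D$ be nonempty, closed and convex, with $\proj_{C_t}(z)$ measurable in $t$ and
\[
\Haus(C_t,C)\le h(t).
\]
Then the solution of \eqref{moving} converges strongly to $Q_\mu(y)$.

The rate is sharp: for all such $\eps$, all $\mu>0$ and all $\theta>0$, there is an example in $\R^2$, with constant $B_t=B$ and $y(t)=y$, in which $\Haus(C_t,C)\le\theta\eps(t)$ and no solution of \eqref{moving} converges to $Q_\mu(y)$.
\end{theorem}
\begin{proof}
We have $e_\mu\iota_{C_t}=d_{C_t}^2/(2\mu)$ and $|d_{C_t}^2-d_C^2|\le h(t)(2d_C+h(t))$. Thus Theorem \ref{app1}(ii) applies with a multiple of $h$.

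For sharpness, let $D=\R^2$, $C=[-1,1]\times[0,1]$, $B\equiv(0,1)$ and $y=0$. Then $y\in S$, so $Q_\mu(y)=0$. Let $C_t$ be the image of $C$ under the clockwise rotation by the angle $\vartheta=\theta\eps(t)/2$ about the origin. Then $\Haus(C_t,C)\le\theta\eps(t)$. Suppose that $x(t)\to0$. For large $t$, the projection of $x-(0,\mu)$ onto $C_t$ equals its projection onto the line spanned by $(\cos\vartheta,-\sin\vartheta)$. Hence
\[
\dot x_1=-x_1\sin^2\vartheta+(\mu-x_2)\sin\vartheta\cos\vartheta-\eps x_1=\bigl(\tfrac12\mu\theta+o(1)\bigr)\eps.
\]
Since $\int\eps=+\infty$, this contradicts $x_1(t)\to0$.
\end{proof}

Theorem \ref{main} also yields an algorithm with one evaluation of $B$ and one proximal step per iteration. The step $\mu$ stays fixed, and $L$ need not be known.

\begin{corollary}
Let $\eps_n\downarrow0$ and $0<\lambda_n\le1/(1+\eps_n)$ with $\sum\lambda_n\eps_n=+\infty$. Suppose that $\lambda_n=o(\eps_n)$ or $\sum\lambda_n^2<+\infty$. For $x_0,y\in D$, the sequence
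\[
x_{n+1}=x_n-\lambda_n\bigl(x_n-\prox_{\mu\Phi}(x_n-\mu Bx_n)+\eps_n(x_n-y)\bigr)
\]
stays in $D$ and converges strongly to $Q_\mu(y)$.
\end{corollary}
\begin{proof}
The point $x_{n+1}$ is a convex combination of $x_n$, $Tx_n$ and $y$. Let $t_n=\sum_{i<n}\lambda_i$, let $x$ be the piecewise affine curve with $x(t_n)=x_n$, and put $\eps=\eps_n$ on $[t_n,t_{n+1})$. On that interval, $\|x(t)-x_n\|\le c\lambda_n(1+\|x_n\|)$. Since $\lambda_n\to0$ and $T$ is Lipschitz, \eqref{approx} holds for large $t$ with $\Phi_t=\Phi$ and with $h$ equal to a fixed multiple of $\lambda_n$ on $[t_n,t_{n+1})$. This function is negligible under either hypothesis.
\end{proof}

\section{Conclusions and final remarks}\label{sec:concl}

The strong convergence of \eqref{Tik} requires neither cocoercivity nor a bound on the step size. It comes from the fact that the backward step is a proximal map, and Theorem \ref{converse} shows that this property is necessary. Cocoercivity does affect which solution is selected: without it, $\proj_S(y)$ must be replaced by $Q_\mu(y)$.

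One case is not settled. If $B$ is not cocoercive and neither (c2) nor (c3) holds, we obtain convergence under condition (i) of Theorem \ref{app1}. For moving sets, that condition follows from the rate $\Haus(C_t,C)=o(\eps(t)^2)$ of \cite{PV}. We do not know whether $o(\eps(t))$ suffices for an arbitrary $D$. The extra room around $\dom\Phi$ is used only to obtain \eqref{twosided}.

\end{document}
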